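\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\maV}{\mathcal V}
\newcommand{\maE}{\mathcal E}
\newcommand{\maN}{\mathcal N}
\newcommand{\maA}{\mathcal A}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Mixing times of systems with compatibilities]{Mixing times of systems with
compatibilities, and the margin in Hall's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Begeot, Marcovici and Moyal showed that, on a finite connected non-bipartite multigraph,
the measures that stabilize the First Come, First Matched model are those satisfying a
strict Hall condition, those induced by positive edge weights, and those that are
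reversible for a weighted random walk. We make these equivalences quantitative. Let
$\kappa>0$ be an explicit margin in Hall's condition, and $a$ the independence number of
the graph with its loops erased. Started from an empty, one-item or typical buffer, the
continuous-time model has a total variation mixing time between $c/\kappa$ and
$Ca^2L/\kappa$. Here $c$ and $C$ are universal, and $L$ is at most $2a+1$ and at most
logarithmic in the ratio of the total arrival rate to the smallest one. The lower bound is
attained up to a constant, and the factor $a^2$ cannot be reduced. We also compare the Hall
margin with the size of the edge weights, and with the spectral gap at $-1$ of the best
weighted random walk.
\end{abstract}

\maketitle

\section{Introduction}

In a stochastic matching model, items of several classes arrive at random, wait for a
compatible partner, and leave in pairs. Bipartite models were studied in \cite{CKW,ABMW}.
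The model on a general compatibility graph is due to Mairesse and Moyal \cite{MM}, who
proved that stability requires a strict Hall condition: each independent set must receive
less traffic than its neighborhood. This condition is sufficient under the First Come,
First Matched policy (\textsc{fcfm}), whose stationary law has a product form. See
\cite{MBM1,Com} for graphs, and \cite{BMMR} for graphs with self-loops.

The main theorem of Begeot, Marcovici and Moyal \cite[Theorem 1]{BMM} identifies these
stabilizing measures with the sums of positive edge weights, and hence with the reversible
measures of weighted random walks. A similar characterization appears in \cite{CMVB},
together with a description of the achievable matching rates. More recently, the
stabilizable arrival rates have been characterized on hypergraphs, by means of other
policies \cite{Mat,NB}.

These results tell when a steady state exists, and some of them bound the mean queue
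lengths. They leave open how long it takes to reach that state. Two works come closest to
this question. Jonckheere, Moyal, Ram\'irez and Soprano-Loto \cite[Corollary 3.7]{JMRS}
prove exponential convergence for Max-Weight policies, with unspecified constants depending
on the model. Moyal, Bu\v{s}i\'c and Mairesse \cite{MBM2} prove coupling from the past for
a class of policies containing \textsc{fcfm}. We know of no explicit rate of convergence
for \textsc{fcfm} on a general graph. Regeneration at the empty buffer is too rare to give
a good one: in the examples of Section \ref{sec:sharp}, its mean cycle length is of order
$\kappa^{-a/2}$, in the notation of the abstract.

Our aim is to replace the equivalences of \cite[Theorem 1]{BMM} by two-sided estimates that
hold throughout the stability region. We obtain two results. (i) The mixing time of the
continuous-time \textsc{fcfm} model equals $1/\kappa$, up to a factor that is polynomial in
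$a$ and does not depend on the arrival rates. (ii) The Hall margin also controls how large
the edge weights can be chosen, and how far from periodic the random walk can be made.
Together, they bound the mixing time of the matching model, from above and from below, by a
spectral quantity of random walks on the compatibility graph.

Several ingredients are borrowed. The fact that one additional item alters an
\textsc{fcfm} matching only along an alternating path is in \cite{ABMW,MBM2}. Couplings
whose distance is merely a supermartingale were used in \cite{BD,MS}. A quadratic function
of head-of-line waiting times serves as a Lyapunov function for switches in \cite{MMAW},
and the square root of a quadratic function is exponentiated in \cite{JMRS}. Our last step
is the proof of Harris' theorem given in \cite{HM}. The main new point is Proposition
\ref{prop:coupling}: the speed of the coupling can be read from the \emph{ages} of the
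items on which the two copies disagree. This avoids both emptying the buffer and dividing
by the smallest arrival rate.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:results} states three
theorems. They are proven in Sections \ref{sec:main}, \ref{sec:walk} and \ref{sec:sharp}.
Section \ref{sec:discrete} draws a consequence for the discrete-time model.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notations}
For probability measures, $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ is the total variation
distance. We write $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive universal
constants, whose values may change from one statement to another.

\subsection{Multigraphs}
Throughout, $G=(\maV,\maE)$ is a finite connected multigraph in the sense of \cite{BMM}:
$\maE\subset\maV^2$ is symmetric, self-loops are allowed, and $n=|\maV|\ge2$. The set of
neighbors of $I\subset\maV$ is $\maE(I)$, and $I^\circ$ is the set of nodes of $I$ without
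a self-loop. Call $I$ \emph{free} if no two distinct nodes of $I$ are adjacent, and let
$a$ be the largest size of a free set. The \emph{independent} sets are the non-empty free
sets with $I=I^\circ$. They form the family $\I(G)$.

Measures $\mu=(\mu_i)$ on $\maV$ have full support, and $\mu_{\min}=\min_i\mu_i$. We set
\[
\delta(I)=\mu(\maE(I))-\mu(I^\circ),\qquad
\maN(G)=\{\mu:\ \delta(I)>0\text{ for all }I\in\I(G)\}.
\]

\subsection{Weighted measures and random walks}
A \emph{family of weights} is a symmetric positive function $\alpha$ on $\maE$. It defines
the measure $\mu^\alpha_i=\sum_{j\in\maE(i)}\alpha_{ij}$, which is reversible for the
\emph{weighted random walk} $P^\alpha(i,j)=\alpha_{ij}/\mu^\alpha_i$. The smallest
eigenvalue of this walk is denoted by $\lambda_{\min}(P^\alpha)$.

\subsection{The matching model}
Items of class $i$ arrive according to a Poisson process of rate $\mu_i$, independently
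over $i\in\maV$. An arriving item leaves with the oldest waiting item of an adjacent class,
and is stored if there is none. The classes of the waiting items, oldest first, form a word
$W_t$. This is an irreducible Markov chain on the set $\mathbb W$ of words in which no two
positions carry adjacent classes. Its semigroup is $(P_t)$. It is positive recurrent if and
only if $\mu\in\maN(G)$ \cite[Theorem 1]{BMM}, and we then write $\pi$ for its stationary
law.

Since words can be arbitrarily long, convergence is in general not uniform in the initial
state. We measure it from the words of length $|w|\le 1$ and from a typical word:
\begin{gather*}
d(t)=\max\Big\{\max_{|w|\le1}\|P_t(w,\cdot)-\pi\|,\
\sum_{w\in\mathbb W}\pi(w)\|P_t(w,\cdot)-\pi\|\Big\},\\
\tmix=\inf\{t\ge0:\ d(t)\le1/8\}.
\end{gather*}
The function $d$ is continuous and non-increasing.

\section{Results}\label{sec:results}

\subsection{Speed of convergence}
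Define the \emph{Hall margin}
\[
\kappa=\min\Big\{\min_{I\in\I(G)}\big(\sqrt{\mu(\maE(I))}-\sqrt{\mu(I)}\big)_+^2,\
\min_{i\in\maV}\mu(\maE(i))\Big\}.
\]
Thus $\kappa>0$ if and only if $\mu\in\maN(G)$. The term indexed by $I$ is the classical
spectral gap of an M/M/1 queue with arrival rate $\mu(I)$ and service rate $\mu(\maE(I))$.
The second minimum matters only in the presence of self-loops.

Let $\kappa>0$. Call $I\in\I(G)$ \emph{tight} if $\mu(\maE(I))\le2\mu(I)$, and define its
\emph{level} as the least integer $\ell\ge0$ such that $\mu(I)\le4^\ell\kappa$. List $0$
and the levels of the tight sets, without repetition, as
\[
0=\ell_1<\ell_2<\dots<\ell_L .
\]
The integer $L$ counts the orders of magnitude at which the system is heavily loaded.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for every finite
connected multigraph $G$ and every $\mu\in\maN(G)$.
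\begin{enumerate}
\item[(i)] For all $w\in\mathbb W$ and $\eta\in(0,1/2]$,
\[
\|P_t(w,\cdot)-\pi\|\le\eta\quad\text{whenever}\quad
t\ge\frac C\kappa\Big(|w|+a^2L\log\frac1\eta\Big).
\]
\item[(ii)] The mixing time satisfies
\[
\frac c\kappa\le\tmix\le\frac{Ca^2L}\kappa .
\]
\item[(iii)] We have $L\le\min\{2a+1,\ 3+\log_4(\mu(\maV)/\mu_{\min})\}$.
\end{enumerate}
\end{theorem}

In particular $c\le\kappa\,\tmix\le Ca^3$. On a given multigraph, the order of the mixing
time is therefore determined uniformly over the stability region. This includes the regimes
where several Hall inequalities become critical at different speeds, and those where some
rates tend to zero.

\subsection{Weights and random walks}
We next quantify the other equivalences of \cite[Theorem 1]{BMM}. The relevant parameter is
the relative margin
\[
\eps=\min_{I\in\I(G)}\frac{\mu(\maE(I))-\mu(I)}{\mu(\maE(I))+\mu(I)},
\]
with $\eps=1$ if $\I(G)$ is empty.

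\begin{theorem}\label{thm:walk}
Let $G$ be a finite connected multigraph that is not a bipartite graph, and let $\mu$ be a
probability measure with full support on $\maV$.
\begin{enumerate}
\item[(i)] Any family of weights with $\mu^\alpha=\mu$ satisfies
$\min_{\maE}\alpha\le\eps$. If $\eps>0$, there is such a family with
$\alpha_{ij}\ge\eps\mu_i\mu_j$ on $\maE$.
\item[(ii)] If $\eps>0$, then
$\gamma=\sup\{1+\lambda_{\min}(P^\alpha):\mu^\alpha=\mu\}$ satisfies
\[
\frac{\eps^2}{16\log(5n)}\le\gamma\le2\eps .
\]
\item[(iii)] If $\eps>0$, then $\eps^2\mu_{\min}\le\kappa\le\eps^2$, and consequently
\[
\frac{c}{\gamma\log(5n)}\le\tmix\le\frac{Ca^2L}{\gamma^2\mu_{\min}} .
\]
\end{enumerate}
\end{theorem}

Assertion (ii) is a Cheeger inequality in the spirit of \cite{Roch,OZ,KLT}, and we follow
their scheme of duality and random projection. The nearest statement is
\cite[Theorem 1.7]{KLT}, which concerns substochastic weights and the vertex expansion of
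induced bipartite subgraphs. Here the weights must add up to $\mu$ exactly, and Hall's
condition takes the place of vertex expansion.

\subsection{Optimality}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] If $G$ is a complete graph and $\mu\in\maN(G)$, then $\tmix\le C/\kappa$.
\item[(ii)] For every integer $a\ge33$, there are a connected graph $G$ without self-loops,
with $2a$ nodes and independence number $a$, and a measure $\mu\in\maN(G)$, such that
$L\le4$ and $\tmix\ge a^2/(3000\,\kappa)$.
\end{enumerate}
\end{theorem}

So each bound in Theorem \ref{thm:main}(ii) is attained, up to a universal constant, on
graphs of arbitrarily large size. We do not know whether the factor $L$ can always be
removed.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Fix $\mu\in\maN(G)$. Every non-empty free set $I$ satisfies
$\sqrt{\mu(\maE(I))}\ge\sqrt{\mu(I^\circ)}+\sqrt\kappa$. Indeed, apply the definition of
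$\kappa$ to $I^\circ$ if this set is non-empty, and to a node of $I$ otherwise. Squaring
gives
\begin{equation}\label{eq:delta}
\delta(I)\ge\kappa+2\sqrt{\kappa\,\mu(I^\circ)} .
\end{equation}

\subsection{The front of the buffer}
From now on, a buffer records the age of each waiting item as well as its class. Its
\emph{front} $H$ is the ordered sublist of the items whose age is maximal within their
class. Let $k_i$ be the number of $i$-items in $H$, and $h_i$ their common age, with
$h_i=0$ if $k_i=0$. Set $|H|=\sum_ik_i$. A front is \emph{simple} if all $k_i\le1$, in
which case $|H|\le a$. A word $w\in\mathbb W$ is regarded as a front whose items all have
age $0$.

Let $K(H,\cdot)$ be the law of the buffer obtained by adding to $H$, independently for each
$i\in\maV^\circ$, items of class $i$ whose ages form a Poisson process of rate $\mu_i$ on
$(0,h_i)$.

\begin{lemma}\label{lem:front}
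If the initial buffer has law $K(H,\cdot)$, then the front $(H_t)$ is a Markov process and,
given $(H_s)_{s\le t}$, the buffer at time $t$ has law $K(H_t,\cdot)$. Ages increase at
unit speed and, when $I$ is the set of classes present, the jumps are as follows.
\begin{itemize}
\item For $j\notin I\cup\maE(I)$, a $j$-item of age $0$ is added at rate $\mu_j$.
\item For $j\in\maE(I)$, the first item compatible with $j$ is removed at rate $\mu_j$. If
its class $i$ lies in $\maV^\circ$ and $k_i=1$, an independent exponential variable $\xi$
of rate $\mu_i$ is drawn, and an $i$-item of age $h_i-\xi$ is inserted if $\xi<h_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $i\in\maV^\circ$. View the $i$-items added by $K$ as arrivals at negative times, so
that class $i$ is fed by a Poisson process on $(-h_i,\infty)$. While an $i$-item waits, no
class adjacent to $i$ is present, so all later $i$-items are stored. Moreover, $i$-items
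leave in their order of arrival. Hence the $i$-items outside the front at time $t$ are
exactly the arrivals of that class in $(t-h_i(t),t]$. A class with a self-loop has at most
one waiting item. Finally, the policy only ever selects items of the front.

The front can thus be built up to time $t$ by reading the arrival process of each
$i\in\maV^\circ$ up to time $t-h_i(t)$, and the other processes up to time $t$. For
$i\in\maV^\circ$, the reading follows the clock while $i$ is absent, and is suspended while
$i$ is present. When the last $i$-item of the front leaves, the reading advances to the
next arrival or to the current time, whichever comes first. By the strong Markov property,
the unread parts remain independent Poisson processes. Both claims follow.
\end{proof}

Let $(Q_t)$ be the semigroup of the front and $\maA$ its extended generator. Jump rates are
bounded, and ages are bounded on bounded time intervals, so Dynkin's formula applies to all
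the functions below. A simple front stays simple. Starting from a word $w$, we have
$|H_t|\le a+|w|$, and $H_t$ is simple once the initial items have left.

\subsection{Two drift inequalities}
For a front $H$, set $I_s=\{i:h_i>s\}$ and
\begin{gather*}
h_*=\max_ih_i,\qquad \hat h_j=\max_{i\in\maE(j)}h_i,\qquad
q=\sum_{i\in\maV^\circ}\mu_ih_i^2,\\
S=\int_0^\infty\delta(I_s)\,ds=\sum_{j\in\maV}\mu_j\hat h_j-\sum_{i\in\maV^\circ}\mu_ih_i .
\end{gather*}
The function $g(s)=\sqrt{\mu(I_s^\circ)}$ is non-increasing, so
$q=\int_0^\infty2sg(s)^2ds\le(\int_0^\infty g)^2$. Each $I_s$ is free, and
\eqref{eq:delta} yields
\begin{equation}\label{eq:S}
S\ge\kappa h_*\qquad\text{and}\qquad S\ge2\sqrt{\kappa q}.
\end{equation}
Define
\[
U=\sum_ik_ih_i+\frac q2,\qquad R=\kappa U+\frac{\kappa^2h_*^2}4,\qquad
F=\cosh\Big(\frac{\sqrt R}{25}\Big).
\]
The quantity $U$ is the mean total age of a buffer of law $K(H,\cdot)$.

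\begin{lemma}\label{lem:drift}
We have $\maA U=|H|-S$. Moreover, if $b\ge\max(1,|H|)$, then
\[
\maA F\le\frac\kappa{400}\,(e^{2b}-F).
\]
\end{lemma}

\begin{proof}
Between jumps, $U$ grows at rate $|H|+\sum_{i\in\maV^\circ}\mu_ih_i$. Adding an item of age
$0$ changes neither $U$ nor $R$. Suppose that a $j$-arrival removes an $i$-item, so that
$h_i=\hat h_j$, and let $\Delta\ge0$ be the decrease of $U$. If $k_i>1$ or
$i\notin\maV^\circ$, then $\Delta=h_i$. Otherwise
\[
\Delta=u(h_i)-u((h_i-\xi)_+),\qquad\text{where } u(x)=x+\mu_ix^2/2 .
\]
Direct integration gives $\E\,u((h_i-\xi)_+)=\mu_ih_i^2/2$, and clearly
$\Delta\le h_i(1+\mu_i\xi)$. So in all cases
\[
\E\Delta=\hat h_j,\qquad\E\Delta^2\le5\hat h_j^2 .
\]
Summing over $j$ proves the formula for $\maA U$.

Let $\psi(x)=\cosh(\sqrt x/25)$ and $y=\sqrt R/25$. The power series of $\psi$ has positive
coefficients, so $\psi$ and $\psi''$ increase on $\mathbb R_+$. For $R>0$,
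\[
\psi'(R)=\frac{\sinh y}{50\sqrt R},\qquad
\frac{\psi''(R)}{\psi'(R)}=\frac{\coth y-1/y}{50\sqrt R}\le\frac1{50\sqrt R}.
\]
The term $\kappa^2h_*^2/4$ does not increase at jumps. Between jumps it grows at rate
$\kappa^2h_*/2\le\kappa S/2$. Taylor's formula for $\psi(R-\kappa\Delta)$ therefore gives
\[
\maA F\le\kappa\psi'(R)\Big(|H|-\frac S2\Big)
+\frac52\kappa^2\psi''(R)\sum_j\mu_j\hat h_j^2 .
\]
We have $h_*\le2\sqrt R/\kappa$ and, by \eqref{eq:S},
$q\le\sqrt{2R/\kappa}\cdot S/(2\sqrt\kappa)$. Hence
\[
\sum_j\mu_j\hat h_j^2=\int_0^\infty2s\,\delta(I_s)\,ds+q\le2h_*S+q
\le\frac{5S\sqrt R}\kappa ,
\]
and we obtain, also when $R=0$,
\begin{equation}\label{eq:AF}
\maA F\le\kappa\psi'(R)\,(b-S/4).
\end{equation}
By \eqref{eq:S} again, $R\le bS+S^2/8+S^2/4\le(S+b)^2$.

If $y\ge b$, it follows that $b-S/4\le(5b-\sqrt R)/4\le-\sqrt R/5$. As $y\ge1$,
\eqref{eq:AF} then gives $\maA F\le-\kappa\sinh(y)/250\le-\kappa F/400$.

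If $y<b$, then $F\le e^b$ and $\psi'(R)\le e^b/1250$. In this case \eqref{eq:AF} gives
$\maA F+\kappa F/400\le\kappa(b+1)e^b/400\le\kappa e^{2b}/400$.
\end{proof}

Set $f=e^{-2a}F$. For a simple initial front $H$, Lemma \ref{lem:drift} with $b=a$ implies
\begin{equation}\label{eq:drift}
\E_H\int_0^tS(H_s)\,ds\le at+U(H),\qquad Q_tf(H)\le e^{-\kappa t/400}f(H)+1 .
\end{equation}
For an initial word $w$ we have $F(w)=1$, and the choice $b=a+|w|$ gives
\begin{equation}\label{eq:driftw}
Q_tf(w)\le2e^{2|w|},\qquad t\ge0 .
\end{equation}

\subsection{The number of old items}
Let $B=64a$. For $1\le k\le L$, put
\[
n_k=B\,2^{\ell_k},\qquad s_k=\frac B{\kappa\,2^{\ell_k}},
\]
so that $n_ks_k=B^2/\kappa$, and let $s_{L+1}=0$. Call a buffer \emph{regular} if all its
items have age at most $s_1$ and if, for each $k\le L$, at most $3n_k$ of them have age at
least $s_{k+1}$.

\begin{lemma}\label{lem:regular}
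If $H$ is simple, a buffer of law $K(H,\cdot)$ fails to be regular with probability at most
$(S(H)+2)/B$.
\end{lemma}

\begin{proof}
We may assume that $S\le B$. Then $h_*\le s_1$ by \eqref{eq:S}. We claim that
\begin{equation}\label{eq:claim}
\mu(I_s^\circ)\le2^{\ell_k}\delta(I_s)\qquad\text{for all }s\ge s_{k+1}.
\end{equation}
If $I_s^\circ$ is empty or is not tight, then $\mu(I_s^\circ)\le\delta(I_s)$ and the claim
holds. Suppose that it is tight. Its level is then at most $\ell_k$. This is obvious for
$k=L$. For $k<L$, \eqref{eq:delta} and the monotonicity of $I_s$ give
$2s\sqrt{\kappa\mu(I_s^\circ)}\le S\le B$, whence
$\mu(I_s^\circ)\le4^{\ell_{k+1}-1}\kappa$; and no tight set has its level strictly between
$\ell_k$ and $\ell_{k+1}$. Consequently
$\mu(I_s^\circ)\le2^{\ell_k}\sqrt{\kappa\mu(I_s^\circ)}$, and \eqref{eq:claim} follows from
\eqref{eq:delta}.

The number of items of age at least $s_{k+1}$ outside the front is Poisson, with mean
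$\int_{s_{k+1}}^\infty\mu(I_s^\circ)\,ds\le n_k$. By Chebyshev's inequality, it exceeds
$2n_k$ with probability at most $1/n_k$. The front has at most $a\le n_k$ items, and
$\sum_k1/n_k\le2/B$.
\end{proof}

\subsection{The coupling}
Set $T=1000\,LB^2/\kappa$, a universal multiple of $a^2L/\kappa$.

\begin{proposition}\label{prop:coupling}
If $H$ and $H'$ are simple fronts with $U(H),U(H')\le T$, then
$\|Q_T(H,\cdot)-Q_T(H',\cdot)\|\le1/2$.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Draw two buffers from $K(H,\cdot)$ and $K(H',\cdot)$, and
merge them into one list by decreasing age, respecting the order of each. An item of the
list is either \emph{shared} by both buffers or \emph{private} to one of them. Initially
all items are private. Let $D_t$ be the number of private items at time $t$.

Say that class $j$ is \emph{contested} if the first item of the list that is compatible
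with $j$ exists and is private. While $j$ is not contested, $j$-items arrive in both
systems simultaneously, at rate $\mu_j$. While $j$ is contested, they arrive in each system
separately, at rate $\mu_j$. Each system thus receives independent Poisson streams with the
correct rates.

A simultaneous arrival either removes the same shared item from both buffers, or is stored
in both and becomes shared. It leaves the private items unchanged. Now let $j$ be contested,
its first compatible item being private to the first system, say. A $j$-arrival in the first
system removes that item, and $D$ decreases by one. A $j$-arrival in the second system has
one of three effects:
\begin{itemize}
\item it removes a private item, and $D$ decreases by one;
\item it is stored as a private item, and $D$ increases by one;
\item it takes a shared item, which becomes private to the first system, and $D$ increases
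by one.
\end{itemize}
Hence $D$ jumps by $\pm1$, and its downward rate is always at least its upward rate. After
time $0$, private items are created only at upward jumps, one per jump. Once $D=0$, no
class is contested, and the buffers coincide forever, ages included.

\emph{Step 2: visits of $D$.} Let $\tau_1<\tau_2<\dots$ be the jump times of $D$, and
$x_r=D_{\tau_r}$, with $x_r=0$ after absorption. Every item eventually leaves, because each
compatible arrival removes either this item or one of the finitely many items ahead of it.
So $D$ jumps again as long as it is positive. Fix an integer $x\ge1$. The sequence
$\min(x_r,x)$ is a supermartingale with values in $[0,x]$, and its conditional mean
decrease is at least $1/2$ when $x_r=x$. Therefore
\begin{equation}\label{eq:visits}
\E\,|\{r\ge1:x_r=x\}|\le2x .
\end{equation}

\emph{Step 3: young private items force recent jumps.} Let $\mathcal T$ be the set of times
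at which $D_t>0$ and both buffers are regular. Take $t\in\mathcal T$ with $t>s_1$, and
write $D=D_t$. As $D\le6n_L$, there is a least $k$ such that $D\le12n_k$.

At least $D/2$ private items have age at most $s_k$. For $k=1$, all of them do. For $k>1$,
at most $6n_{k-1}<D/2$ items have age at least $s_k$. The young private items arrived after
time $0$, so they were created by distinct jumps of $D$ in $[t-s_k,t]$. Hence the last
$\lceil D/2\rceil$ jumps up to time $t$ lie in this interval. Since the jumps have size
one, each of them satisfies $1\le x_r\le3D/2\le18n_k$, and in particular $3/x_r\ge2/D$. We
conclude that, for every $t>s_1$,
\[
\mathbf 1_{\mathcal T}(t)\le\sum_{k=1}^L\ \sum_{r\ge1:\ 1\le x_r\le18n_k}
\frac3{x_r}\,\mathbf 1_{[\tau_r,\tau_r+s_k]}(t).
\]
Integrating in $t$ and using \eqref{eq:visits}, we bound the mean Lebesgue measure of
$\mathcal T$ by
\[
s_1+\sum_{k=1}^Ls_k\sum_{x=1}^{18n_k}\frac3x\cdot2x
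=\frac B\kappa+\frac{108LB^2}\kappa\le\frac T8 .
\]

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:front}, Lemma \ref{lem:regular} and
\eqref{eq:drift} to each system separately. The mean time that it spends in non-regular
states during $[0,T]$ is at most $(aT+T+2T)/B\le T/16$. If $D_T>0$, then either
$\mathcal T$ has measure at least $T/2$, or the non-regular times of the two systems add up
to at least $T/2$. By Markov's inequality, each event has probability at most $1/4$.
\end{proof}

\subsection{The upper bounds}
We follow the argument of \cite{HM}. For simple fronts $H$ and $H'$, put $z=f(H)+f(H')$ and
$\rho(H,H')=1+z/8$. Let $\varphi$ be a bounded measurable function such that
$|\varphi(H)-\varphi(H')|\le\rho(H,H')$ for all such pairs. By \eqref{eq:drift},
$Q_Tf\le f/4+1$, so a maximal coupling gives
\[
|Q_T\varphi(H)-Q_T\varphi(H')|\le\|Q_T(H,\cdot)-Q_T(H',\cdot)\|+\frac14+\frac z{32}.
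\]
If $z\ge8$, the right-hand side is at most $5/4+z/32\le\frac34\rho(H,H')$. If $z<8$, both
fronts satisfy $\sqrt R\le25(2a+\log16)\le125a$, and so $U\le R/\kappa\le T$. Proposition
\ref{prop:coupling} then bounds the right-hand side by $3/4+z/32\le\frac34\rho(H,H')$.
Iterating from an indicator function, we get
\[
\|Q_{kT}(H,\cdot)-Q_{kT}(H',\cdot)\|\le(3/4)^k\rho(H,H'),\qquad k\ge0 .
\]
Since $Q_tf(\emptyset)\le2$ for all $t$, the laws $Q_t(\emptyset,\cdot)$ form a Cauchy
family in total variation as $t\to\infty$. Their limit $\varpi$ is invariant. By
\eqref{eq:drift} we have $\varpi(f)\le1$, hence $\varpi(U)<\infty$, and then
$\varpi(S)\le a$. By Lemma \ref{lem:front}, the word of a buffer of law $\varpi K$ has law
$\pi$. For simple $H$,
\begin{equation}\label{eq:harris}
\|Q_{kT}(H,\cdot)-\varpi\|\le(3/4)^k(2+f(H)).
\end{equation}

Now start from a word $w$, and let $\sigma$ be the time at which its last item leaves. Lemma
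\ref{lem:front} and the Markov property give
\begin{equation}\label{eq:split}
\|P_{s+t}(w,\cdot)-\pi\|\le\PP_w(\sigma>s)
+\E_w\big[\mathbf 1_{\{\sigma\le s\}}\|Q_t(H_s,\cdot)-\varpi\|\big].
\end{equation}
The initial items have priority over all others. So, as long as some remain, one of them
leaves at rate at least $\min_i\mu(\maE(i))\ge\kappa$. Thus
$\E_we^{\kappa\sigma/2}\le2^{|w|}$. Take $t=s+kT$ in \eqref{eq:split}. Using
\eqref{eq:harris}, \eqref{eq:drift} and \eqref{eq:driftw}, we obtain
\[
\|P_{2s+kT}(w,\cdot)-\pi\|\le2^{|w|}e^{-\kappa s/2}
+(3/4)^k\big(3+2e^{2|w|-\kappa s/400}\big).
\]
For $s=800|w|/\kappa+kT$ this is at most $6(3/4)^k$, which proves (i).

It remains to treat a typical initial word. Realize it as the word of a stationary buffer
of law $\varpi K$. Resetting the initial ages to $0$ does not affect the matches. On
$\{\sigma\le s\}$, the front $H_s$ is therefore that of the stationary system. On
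$\{\sigma>s\}$, the stationary system has $h_*\ge s$ at time $s$, and hence
$S\ge\kappa s$. Averaging \eqref{eq:split} gives
\[
\sum_w\pi(w)\|P_{s+kT}(w,\cdot)-\pi\|\le\frac a{\kappa s}+3(3/4)^k .
\]
For $s=16a/\kappa$ and $k=14$, this is at most $1/8$. Together with (i), this proves the
upper bound in (ii).

\subsection{The lower bound}
Fix $i\in\maV$. We have $\mu_i\le\mu(\maE(i))$, either by Hall's condition or because $i$
has a self-loop. The probability that class $i$ is present at time $t$ is at least
$1-\mu(\maE(i))t$ when we start from the word $i$. It is at most $\mu_it$ when we start
from the empty word. Hence $2d(t)\ge1-2\mu(\maE(i))t$, and
\begin{equation}\label{eq:easy}
\mu(\maE(i))\,\tmix\ge3/8 .
\end{equation}

Suppose, for a contradiction, that $\kappa\,\tmix\to0$ along a sequence of pairs $(G,\mu)$.
By \eqref{eq:easy}, $\kappa$ is eventually attained by an independent set $I$. Write
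$\nu=\mu(\maE(I))$ and $\delta=\delta(I)$, so that $\delta\le2\sqrt{\kappa\nu}$. Let
$\phi=\mathbf 1_I-\mathbf 1_{\maE(I)}$.

Run the stationary chain. Let $Y_t$ be the sum of $\phi$ over the items waiting at time $t$,
and $Z_t$ its sum over the arrivals in $(0,t]$. Then $Z_t$ is a difference of independent
Poisson variables, with mean $-\delta t$ and variance in $[\nu t,2\nu t]$. Since
$\phi_i+\phi_j\le0$ on every edge,
\[
Y_t-Y_0\ge Z_t .
\]
The variable $Y_t$ is integrable because $\varpi(U)<\infty$. So the non-negative variable
$Y_t-Y_0-Z_t$ has mean $\delta t$, and
\[
\E|Y_t-Y_0|\le\sqrt{2\nu t}+2\delta t\le\sqrt{\nu t}\,\big(\sqrt2+4\sqrt{\kappa t}\big).
\]

Put $t_1=\tmix$, $t_2=\sqrt{t_1/\kappa}$ and $x=(\nu^2t_1t_2)^{1/4}$. Then
$t_2/t_1\to\infty$, $\kappa t_2\to0$ and, by \eqref{eq:easy}, $\nu t_2\to\infty$. The last
display shows that $\PP(Y_{t_1}-Y_0>x)\to0$. On the other hand, both $x$ and $\delta t_2$
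are $o(\sqrt{\nu t_2})$, so the central limit theorem gives
\[
\PP(Y_{t_2}-Y_0>x)\ge\PP(Z_{t_2}>x)\longrightarrow1/2 .
\]
But for all $t\ge\tmix$, the law of $(W_0,W_t)$ is within $1/8$ of $\pi\otimes\pi$. The two
probabilities thus differ by at most $1/4$, a contradiction. This completes the proof of
(ii).

\subsection{The number of levels}
A positive level equals $\lceil\log_4(\mu(I)/\kappa)\rceil$ for some $I$ with
$\mu_{\min}\le\mu(I)\le\mu(\maV)$. This gives the second bound in (iii).

For the first one, choose tight sets $J_1,\dots,J_p$ of levels
$\ell_2,\ell_4,\dots,\ell_{2p}$, where $p=\lfloor L/2\rfloor$. Then
$\mu(J_{k+1})>4\mu(J_k)$, so by tightness
\[
\mu\Big(\bigcup_{l<k}\big(J_l\cup\maE(J_l)\big)\Big)\le3\sum_{l<k}\mu(J_l)<\mu(J_k).
\]
Pick in each $J_k$ a node outside this union. These $p$ nodes are distinct and pairwise
non-adjacent. Hence $p\le a$, and $L\le2a+1$. Theorem \ref{thm:main} is proven. \qed

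\section{Proof of Theorem \ref{thm:walk}}\label{sec:walk}

Let $\mathcal C$ be the cone of vectors $g\in\mathbb R^\maV$ such that $g_i+g_j\ge0$ for
all $(i,j)\in\maE$. Sums over $\maE$ run over ordered pairs.

\begin{lemma}\label{lem:dual}
If $\eps>0$ and $g\in\mathcal C$, then $\sum_i\mu_ig_i\ge\eps\sum_i\mu_i|g_i|$.
\end{lemma}

\begin{proof}
For $s>0$, the set $\{g<-s\}$ is empty or independent, and its neighbors lie in $\{g>s\}$.
Hence $(1-\eps)\mu(g>s)\ge(1+\eps)\mu(g<-s)$. Integrate over $s$.
\end{proof}

\subsection*{Assertion (i)}
If $\mu=\mu^\alpha$ and $I\in\I(G)$, then
\begin{equation}\label{eq:slack}
\delta(I)=\sum_{(i,j)\in\maE:\ i\in\maE(I),\ j\notin I}\alpha_{ij}.
\end{equation}
The sum is not empty, since otherwise $(I,\maE(I))$ would be a bipartition of $G$. As
$\mu(I)+\mu(\maE(I))\le1$, we get $\eps\ge\min\alpha$. This inequality is trivial when
$\I(G)$ is empty.

Conversely, let $\eps>0$ and $\mu'_i=\mu_i-\eps\mu_i\,\mu(\maE(i))$. By Lemma
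\ref{lem:dual}, $\sum_i\mu'_ig_i\ge0$ for all $g\in\mathcal C$. Farkas' lemma, used as in
\cite{BMM}, provides a symmetric function $\beta\ge0$ on $\maE$ with row sums $\mu'$. Take
$\alpha_{ij}=\beta_{ij}+\eps\mu_i\mu_j$.

\subsection*{Assertion (ii)}
For $\mu^\alpha=\mu$, the Rayleigh principle reads
\[
1+\lambda_{\min}(P^\alpha)=\min_{\phi\ne0}
\frac{\frac12\sum_{\maE}\alpha_{ij}(\phi_i+\phi_j)^2}{\sum_i\mu_i\phi_i^2}.
\]
For $\phi=\mathbf 1_I-\mathbf 1_{\maE(I)}$ with $I\in\I(G)$, the numerator is at most
$2\delta(I)$ by \eqref{eq:slack}, and the denominator is $\mu(I)+\mu(\maE(I))$. Hence
$\gamma\le2\eps$, which is again trivial when $\I(G)$ is empty.

By (i) and continuity, $\gamma$ is the maximum of the above expression over the polytope of
symmetric $\alpha\ge0$ on $\maE$ with row sums $\mu$. The minimum over $\phi$ is unchanged
if $(\phi_i\phi_j)$ is replaced by a positive semidefinite matrix $X$ with
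$\sum_i\mu_iX_{ii}=1$. The objective is then bilinear in $(\alpha,X)$. The minimax theorem
thus gives vectors $v_i\in\mathbb R^n$ such that
\[
\sum_i\mu_i|v_i|^2=1,\qquad
\max_\alpha\ \frac12\sum_\maE\alpha_{ij}|v_i+v_j|^2=\gamma .
\]
By linear programming duality, there is $g\in\mathbb R^\maV$ with $\sum_i\mu_ig_i=\gamma$
and $g_i+g_j\ge|v_i+v_j|^2$ on $\maE$.

Let $N$ be a standard Gaussian vector, $M=4\log(5n)$, and
$\phi_i=\langle v_i,N\rangle/\sqrt M$. The probability that
$|\phi_i+\phi_j|>|v_i+v_j|$ on some edge is at most $2n^2e^{-M/2}=2/25$. The variable
$M\sum_i\mu_i\phi_i^2$ has mean $1$ and second moment at most $3$. By the Paley--Zygmund
inequality, it is at least $1/2$ with probability at least $1/12>2/25$. So we can fix
$\phi$ such that
\[
g_i+g_j\ge(\phi_i+\phi_j)^2\ \text{ on }\maE,\qquad\sum_i\mu_i\phi_i^2\ge\frac1{2M}.
\]
For all real $x$ and $y$,
\[
\eps\,\big|x|x|+y|y|\big|\le\eps|x+y|(|x|+|y|)\le(x+y)^2+\frac{\eps^2}2(x^2+y^2).
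\]
Both vectors $g^\pm=g\pm\eps\phi|\phi|+\eps^2\phi^2/2$ therefore lie in $\mathcal C$. Apply
Lemma \ref{lem:dual} to each of them and add the results:
\[
2\gamma+\eps^2\sum_i\mu_i\phi_i^2\ge\eps\sum_i\mu_i|g_i^+-g_i^-|
=2\eps^2\sum_i\mu_i\phi_i^2 .
\]
Thus $\gamma\ge\eps^2/(4M)$.

\subsection*{Assertion (iii)}
For $x,y>0$,
\[
\frac{x+y}2\Big(\frac{x-y}{x+y}\Big)^2\le(\sqrt x-\sqrt y)^2
\le(x+y)\Big(\frac{x-y}{x+y}\Big)^2 .
\]
Take $x=\mu(\maE(I))$ and $y=\mu(I)$ for $I\in\I(G)$, so that $2\mu_{\min}\le x+y\le1$.
Since also $\mu_{\min}\le\mu(\maE(i))\le1$ for every $i$, we get
$\eps^2\mu_{\min}\le\kappa\le\eps^2$. The bounds on $\tmix$ now follow from (ii) and
Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

A complete graph has $a=1$, so (i) follows from Theorem \ref{thm:main}. We prove (ii).

\subsection{The graph}
Let $r=a-1\ge32$. The nodes are a hub $o$, a node $0$, and $r$ pairs $\{i,i'\}$,
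$1\le i\le r$. The hub is adjacent to all the other nodes, and $i$ is adjacent to $i'$. For
a small $\zeta>0$, set
\[
\mu_o=1+\zeta,\qquad\mu_0=\mu_1=\mu_{1'}=1,\qquad
\mu_i=\mu_{i'}=\frac1{r-1}\quad(2\le i\le r).
\]
We have $\delta(\{o\})=4-\zeta$. Any other independent set $I$ avoids $o$ and contains at
most one node of each pair. It satisfies $\mu(I)\le3$, and $\delta(I)$ equals $\zeta$ if
$0\in I$ and $1+\zeta$ otherwise. So the independence number is $r+1=a$, the measure $\mu$
belongs to $\maN(G)$, and for small $\zeta$,
\[
\kappa=(\sqrt{3+\zeta}-\sqrt3)^2\ge\zeta^2/13 .
\]
Every neighborhood has mass at least $1$, so tight sets have their mass in $[1/2,3]$. They
occupy at most three levels, and $L\le4$.

Let $X$ be the number of waiting items of class $1$ or $1'$. We show that $X$ is of order
$r/\zeta$ in the steady state, whereas it grows at most diffusively.

\subsection{The steady state}
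The product form \cite[Theorem 1]{MBM1} states that, for $w\in\mathbb W$,
\[
\pi(w)=\pi(\emptyset)\prod_{l=1}^{|w|}\frac{\mu_{w_l}}{\mu(\maE(\{w_1,\dots,w_l\}))}.
\]
Group the words according to the list $(c_1,\dots,c_k)$ of their distinct letters, in order
of first appearance, and put $J_l=\{c_1,\dots,c_l\}$. Summing geometric series shows that
this list has probability $\pi(\emptyset)\prod_l\mu_{c_l}/\delta(J_l)$. Given the list, the
$k$ blocks of letters that follow the successive first appearances are independent. The
number of occurrences of $j\in J_l$ in block $l$ is geometric on $\{0,1,\dots\}$, with mean
$\mu_j/\delta(J_l)$.

Let $\zeta\to0$ with $r$ fixed. The lists with $c_1=0$ and $k=r+1$ all have the same
weight, of order $\zeta^{-(r+1)}$. All other lists have weight $O(\zeta^{-r})$. In
particular, $\pi(\emptyset)$ is of order $\kappa^{a/2}$, as announced in the introduction.
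Among the dominant lists, the position of the pair $\{1,1'\}$ is uniform. Hence $\zeta X$
converges in law to a sum of $\Gamma$ independent standard exponential variables, where
$\Gamma$ is independent of them and uniform on $\{1,\dots,r\}$.

We have $\PP(\Gamma\ge r/2)\ge1/2$. Given any value $\Gamma\ge r/2$, Chebyshev's inequality
shows that the sum is at most $r/4$ with probability at most $4/\Gamma\le1/4$. The limit
thus exceeds $r/4$ with probability at least $3/8$, and for small $\zeta$,
\begin{equation}\label{eq:stat}
\pi\big(X\ge r/(4\zeta)\big)\ge1/3 .
\end{equation}

\subsection{The transient regime}
When $X>0$, exactly one of the classes $1$ and $1'$ is present, and the hub is absent. So
$X$ increases at rate $1$ and decreases at rate at least $1$. When $X=0$, it increases at
rate at most $2$. Starting from the empty word, we therefore have $\E X_t^2\le2t$. At time
$t=r^2/(192\zeta^2)$, this gives $\PP(X_t\ge r/(4\zeta))\le1/6$. By \eqref{eq:stat},
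$d(t)\ge1/6>1/8$, and so
\[
\kappa\,\tmix\ge\frac{r^2}{13\cdot192}\ge\frac{a^2}{3000}.
\]
This proves Theorem \ref{thm:sharp}. \qed

\section{About the discrete-time model}\label{sec:discrete}

Let $\mu\in\maN(G)$ be a probability measure, and let $P$ be the transition matrix of the
discrete-time \textsc{fcfm} model, in which one item of law $\mu$ arrives at each step. The
parity of the buffer length alternates, so $P^k$ does not converge. Its time averages obey
the following bound.

\begin{corollary}
For all $w\in\mathbb W$ and $\eta\in(0,1/2]$,
\[
\Big\|\frac1k\sum_{l=0}^{k-1}P^l(w,\cdot)-\pi\Big\|\le2\eta\quad\text{whenever}\quad
k\ge\frac C{\eta\kappa}\Big(|w|+a^2L\log\frac1\eta\Big).
\]
\end{corollary}

\begin{proof}
Let $A_k=k^{-1}\sum_{l<k}P^l$. For every integer $m\ge0$ we have
$\|A_k(w,\cdot)-P^mA_k(w,\cdot)\|\le m/k$. Since $P_t$ is the average of $P^m$ over a
Poisson variable $m$ of mean $t$, and $\pi A_k=\pi$, it follows that
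\[
\|A_k(w,\cdot)-\pi\|\le t/k+\|P_t(w,\cdot)-\pi\| .
\]
Take $t=\eta k$ and apply Theorem \ref{thm:main}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABMW} I. Adan, A. Bu\v{s}i\'c, J. Mairesse and G. Weiss. Reversibility and further
properties of FCFS infinite bipartite matching. \emph{Math. Oper. Res.} 43 (2018), 598--621.

\bibitem{BMM} J. Begeot, I. Marcovici and P. Moyal. Stability regions of systems with
compatibilities, and ubiquitous measures on graphs. arXiv:2111.13231, version of November
2021.

\bibitem{BMMR} J. Begeot, I. Marcovici, P. Moyal and Y. Rahme. A general stochastic matching
model on multigraphs. arXiv:2011.05169.

\bibitem{BD} M. Bordewich and M. Dyer. Path coupling without contraction. \emph{J. Discrete
Algorithms} 5 (2007), 280--292.

\bibitem{CKW} R. Caldentey, E. H. Kaplan and G. Weiss. FCFS infinite bipartite matching of
servers and customers. \emph{Adv. Appl. Probab.} 41 (2009), 695--730.

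\bibitem{Com} C. Comte. Stochastic non-bipartite matching models and order-independent loss
queues. arXiv:2012.00851.

\bibitem{CMVB} C. Comte, F. Mathieu, S. M. Varma and A. Bu\v{s}i\'c. Online stochastic
matching: a polytope perspective. arXiv:2112.14457.

\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for
Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI},
Birkh\"auser, 2011, 109--117.

\bibitem{JMRS} M. Jonckheere, P. Moyal, C. Ram\'irez and N. Soprano-Loto. Generalized
Max-Weight policies in stochastic matching. arXiv:2011.04535.

\bibitem{KLT} T. C. Kwok, L. C. Lau and K. C. Tung. Cheeger inequalities for vertex
expansion and reweighted eigenvalues. arXiv:2203.06168.

\bibitem{MM} J. Mairesse and P. Moyal. Stability of the stochastic matching model.
arXiv:1404.6677.

\bibitem{Mat} F. Mathieu. Online stochastic matchings: stability on hypergraphs.
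arXiv:2607.18935.

\bibitem{MMAW} N. McKeown, A. Mekkittikul, V. Anantharam and J. Walrand. Achieving 100\%
throughput in an input-queued switch. \emph{IEEE Trans. Commun.} 47 (1999), 1260--1267.

\bibitem{MBM1} P. Moyal, A. Bu\v{s}i\'c and J. Mairesse. A product form for the general
stochastic matching model. arXiv:1711.02620.

\bibitem{MBM2} P. Moyal, A. Bu\v{s}i\'c and J. Mairesse. On the sub-additivity of stochastic
matching. arXiv:2305.00187.

\bibitem{MS} F. M\"unch and J. Salez. Mixing time and expansion of non-negatively curved
Markov chains. arXiv:2206.08294.

\bibitem{NB} D. D. Nguyen and A. Bu\v{s}i\'c. Stability in stochastic hypergraph matching I:
necessary and sufficient criteria. arXiv:2607.23778.

\bibitem{OZ} S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov
chain. arXiv:2111.05816.

\bibitem{Roch} S. Roch. Bounding fastest mixing. \emph{Electron. Commun. Probab.} 10 (2005),
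282--296.

\end{thebibliography}

\end{document}
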